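# Quasi-polynomial dominance guarantees for weighted MAXSAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Twitto [Discrete Optimization 5 (2008) 563–568] proved that Johnson's algorithm for MAXSAT, whose output is never below average, may dominate only $n+1$ of the $2^n$ assignments. This happens already with $n+1$ weighted clauses. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm whose output is at least as good as Johnson's and dominates $2^{\,n-O(\log^{2+\varepsilon}m)}$ assignments, where $m\ge2$ is the number of distinct clauses. The clauses may have any length, and the weights are arbitrary positive integers written in binary. We also obtain the guarantee $2^{(1-\varepsilon)n}$ for all $m$, in time polynomial in the input size. In contrast, adding restarts of constant depth and local search of constant radius to Johnson's algorithm leaves its dominance number polynomial in $n$.

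*Keywords:* Domination analysis; MAXSAT; Conditional expectations; Quantified derandomization

## 1. Introduction

Domination analysis judges a heuristic by the number of solutions that its output is certain to match or beat. For MAX $r$-SAT with $r$ fixed, every assignment of at least average value dominates a constant fraction of all assignments [2], and Johnson's algorithm [9] finds such an assignment. Twitto [18] showed that this fails for clauses of unrestricted length, where the dominance number of Johnson's algorithm is exactly $n+1$. His instance has $n+1$ distinct clauses and weights of $n$ bits, so it has polynomial size in binary notation.

Since that bound is exact, a better guarantee requires a better algorithm. We give one. On all instances with polynomially many distinct clauses, it raises the guarantee from $n+1$ to $2^{\,n-O(\log^{2+\varepsilon}n)}$, whatever the weights and clause lengths. Like Johnson's algorithm, it is deterministic, runs in polynomial time and returns an above-average solution. Determinism is the source of the difficulty, as a random assignment reaches the median with probability at least $1/2$.

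Sections 1.1 and 1.2 cover earlier work and notation. We state the results in Section 2, prove them in Section 3, and discuss what remains in Section 4.

### 1.1. Previous work

Gutin, Vainshtein and Yeo [8] call a problem DOM-easy if a polynomial-time algorithm dominates an inverse-polynomial fraction of its solutions. They proved that weighted MAX $r$-SAT is DOM-easy for fixed $r$. Alon, Gutin and Krivelevich [2] obtained the ratio $2^{-O(r)}$, which says nothing when $r$ is close to $n$. For unweighted MAXSAT, Johnson's algorithm has an inverse-polynomial ratio (see [8,18]). Thus the hard case combines long clauses with large weights.

The assignments whose value exceeds a given number are those accepted by a threshold-of-ANDs circuit. Luby, Veličković and Wigderson [12] and Servedio and Tan [16] constructed pseudorandom generators for such circuits of size $S$, with seed length $2^{O(\sqrt{\log S})}$ at constant error. Trying all seeds gives a constant dominance ratio, but takes more than quasi-polynomial time.

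Our task is one of quantified derandomization in the sense of Goldreich and Wigderson [6]. They treat constant-depth AND/OR circuits with $2^{n^{0.99}}$ exceptional inputs, and Tell [17] treats threshold circuits with slightly more than linearly many wires. Neither class contains ours. We know of no earlier deterministic polynomial-time algorithm with an inverse quasi-polynomial ratio for weighted MAXSAT.

Several ingredients of our proofs come from elsewhere.

- Restrictions that fix only a small fraction of the variables were applied to decision lists by Lovett, Wu and Zhang [11].
- Passing to a spread subfamily with a common core is a step in the sunflower argument of [3].
- The operator in Step 4 below is the Boolean sum of projections used in interpolation theory [7].
- Isolating a term by repeatedly discarding a constant fraction of the terms is a familiar device for sparse polynomials. Relations between sparsity and coefficient size for Boolean functions appear in [5,10].
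- Greedy elimination of long clauses is standard in proof complexity [4].

### 1.2. Definitions

An instance of MAXSAT consists of $m\ge 2$ distinct clauses on $x_1,\dots,x_n$, with positive integer weights (multiplicities) of total $W$. The objective $g(x)$ is the weight of the clauses satisfied by $x\in\{0,1\}^n$. *Polynomial time* means polynomial in $n$, $m$ and the bit length of the weights. Logarithms are binary, and probabilities over assignments are uniform.

**Definition 1.1.** An assignment $x$ *dominates* $y$ if $g(x)\ge g(y)$. The *dominance number* $F(n)$ of an algorithm is the least number of assignments dominated by its output, over all instances on $n$ variables.

A *restriction* is a word $A\in\{0,1,*\}^n$, which we identify with the set of pairs $(i,A_i)$ having $A_i\ne *$. It fixes a set $V(A)$ of variables, and its *width* is $|A|=|V(A)|$. Two restrictions are *compatible* if they give no variable opposite values. We write $\chi_A$ for the indicator of the subcube of assignments extending $A$, and $E[u\mid A]$ for the mean of $u$ on that subcube.

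Let $A\circ x$ be the assignment $x$ overwritten by $A$, and put $(R_Au)(x)=u(A\circ x)$. Then $R_A\chi_C=\chi_{C\setminus A}$ if $A$ and $C$ are compatible, and $R_A\chi_C=0$ otherwise. The operator $R_A$ is idempotent and does not increase $\|\cdot\|_\infty$. Operators of compatible restrictions commute.

**Definition 1.2.** An *$m$-term function* is a function given explicitly as $u=\sum_{j=1}^m w_j\chi_{C_j}$, with restrictions $C_j$ and integers $w_j$ of either sign.

A clause that is not a tautology fails exactly on a subcube. Hence $g$ has at most $m+1$ terms, one of them constant.

## 2. Main results

Following [18], by Johnson's algorithm we mean the rule that visits the unassigned variables in order and gives each a value maximizing the conditional expectation of the objective. It applies to any $m$-term function $u$, and finds in polynomial time an $x$ with $u(x)\ge Eu$.

**Theorem 2.1.** *For every fixed $\varepsilon>0$ there are a constant $c$ and a deterministic polynomial-time algorithm for MAXSAT whose output is at least as good as that of Johnson's algorithm and dominates at least*
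$$2^{\,n-c\log^{2+\varepsilon}m}$$
*assignments.*

The degree of the polynomial depends on $\varepsilon$. The guaranteed ratio depends neither on $n$ nor on the weights. The theorem follows from a statement about thresholds of ANDs.

**Theorem 2.2.** *For every fixed $\varepsilon>0$ there are a constant $c$ and a deterministic polynomial-time algorithm which, given an $m$-term function $u$ with $m\ge2$, either finds an $x$ with $u(x)>0$ or correctly reports that*
$$\Pr[u\le0]\ge 2^{-c\log^{2+\varepsilon}m}.$$

Theorem 2.1 becomes trivial when $\log m$ is about $\sqrt n$. A much simpler argument covers every $m$ and gives a bound in terms of $n$ alone, directly comparable with $F(n)=n+1$.

**Theorem 2.3.** *For every fixed $\varepsilon>0$, some deterministic polynomial-time algorithm for MAXSAT has $F(n)\ge2^{(1-\varepsilon)n}$.*

Taking the better of the two outputs gives both guarantees at once.

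Our last result extends Twitto's example to the obvious repairs of Johnson's algorithm. Let $J_k$ be the following heuristic. Complete every restriction of width at most $k$ by Johnson's algorithm. From each resulting assignment, move to the best assignment within Hamming distance $k$, and repeat while the value improves. Return the best assignment reached.

**Theorem 2.4.** *For $k\ge1$ and $n>2k$, the heuristic $J_k$ has $F(n)\le\sum_{i=0}^{2k}\binom ni$. For fixed $k$, this is witnessed by instances of size polynomial in $n$.*

## 3. Proofs

**Proof of Theorem 2.1.** Let $\delta$ be the probability bound of Theorem 2.2 for $m+1$ terms. We maintain an assignment $x$ and an integer $t$ with $\Pr[g\le t]\ge\delta$. Initially $x$ is Johnson's assignment and $t=W$.

While $g(x)<t$, put $t'=\lfloor (g(x)+t)/2\rfloor$ and apply Theorem 2.2 to $g-t'$. If it finds an assignment of value greater than $t'$, that assignment replaces $x$. Otherwise $t'$ replaces $t$. Each round at least halves $t-g(x)$, so after $O(\log W)$ rounds we have $g(x)\ge t$. Then $x$ dominates at least $\delta2^n$ assignments. □

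To prove Theorem 2.2, one would like to optimize the terms of width at most $r$ and avoid all the others. But the narrow terms guarantee only a ratio $2^{-O(r)}$, and the wide terms may cover a larger fraction $m2^{-r}$ of the cube. We shall find a subcube, and a new expression for $u$ on it, for which this comparison is reversed.

The first lemma locates a place where $u$ is large. It allows arbitrary cancellation among the terms.

**Lemma 3.1.** *Let $K,L\ge1$ be integers, and let $u\ne0$ have at most $2^L$ terms $\chi_{C_j}$, each of width at most $K$. In polynomial time one can find an index $j$ and a restriction $D$ such that $V(D)=V(C_j)$, the words $D$ and $C_j$ differ in at most $3L$ positions, and*
$$E[u^2\mid D]\ge\tau\|u\|_\infty^2,\qquad \tau=(24K)^{-7L}.$$

**Proof.** Define three operators that eliminate the variable $x_i$:
$$\lambda_{i,0}v=v|_{x_i=1},\qquad \lambda_{i,1}v=v|_{x_i=0},\qquad \lambda_{i,*}v=v|_{x_i=1}-v|_{x_i=0}.$$
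If the $i$th letter of $C$ is $a$, then $\lambda_{i,a}\chi_C=0$. Otherwise $\lambda_{i,a}\chi_C=\pm\chi_{C'}$, where $C'$ is $C$ with position $i$ deleted.

For a word $a$ indexed by the variables of $v$, let $\lambda_av$ be the number obtained by applying all the $\lambda_{i,a_i}$. Put $\|v\|_*=\max_a|\lambda_av|$. This is a norm, with $\|v\|_*\ge\|v\|_\infty$ and $\|\chi_C\|_*=1$.

*Elimination.* We maintain a function $v$, initially $u$, and a list of words such that $v$ is a linear combination of their indicators. Let $\phi_i$ be the fraction of listed words whose $i$th letter is not $*$. Then $\sum_i\phi_i\le K$. Suppose that some $i$ has $\phi_i>0$ and
$$\|\lambda_{i,a}v\|_*\ge\frac{\phi_i}{3K}\|v\|_*\quad\text{for all }a\in\{0,1,*\}.$$
Choose the most frequent letter $a$ in position $i$. Replace $v$ by $\lambda_{i,a}v$, discard the words having that letter, and delete position $i$ from the others. The surviving fraction $\gamma$ of the list is at most $\min\{2/3,\phi_i\}$. The new function is nonzero, so the list stays nonempty, and the norm is multiplied by at least $\gamma/(3K)$.

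Repeat for as long as possible. The product of the fractions $\gamma$ is at least $2^{-L}$. Hence there are at most $2L$ steps, and at the end
$$\|v\|_*\ge2^{-L}(3K)^{-2L}\|u\|_\infty. \tag{3.1}$$

*Approximation by one subcube.* Each remaining position $i$ now has a letter $B_i$ with $\|\lambda_{i,B_i}v\|_*\le\phi_i\|v\|_*/(3K)$. (If $\phi_i=0$, take $B_i=*$.) According as $B_i$ is $0$, $1$ or $*$, define $P_if$ to be
$$(1-x_i)f|_{x_i=0},\qquad x_if|_{x_i=1},\qquad\text{or}\qquad \tfrac12\big(f|_{x_i=0}+f|_{x_i=1}\big).$$
These operators do not increase $\|\cdot\|_*$. Moreover, $v-P_iv$ is $\lambda_{i,B_i}v$ multiplied by $x_i$, $1-x_i$ or $x_i-\frac12$, respectively. Thus $\|v-P_iv\|_*=\|\lambda_{i,B_i}v\|_*$.

Applying all the $P_i$ to $v$ gives $b\chi_B$, where $b=E[v\mid B]$. By telescoping,
$$\|v-b\chi_B\|_*\le\sum_i\|v-P_iv\|_*\le\tfrac13\|v\|_*,\qquad\text{so}\qquad |b|\ge\tfrac23\|v\|_*. \tag{3.2}$$

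*The subcube is close to a term.* Choose a word $a$ uniformly among those differing from $B$ in every position. By (3.2), $\lambda_av\ne0$, so some listed word also differs from $a$ in every position. A word at Hamming distance $d$ from $B$ does so with probability $2^{-d}$. As there are at most $2^L$ listed words, one of them is within distance $L$ of $B$.

The function $v$ is a signed sum of at most $2^{2L}$ functions obtained from $u$ by fixing the eliminated variables. Hence there is a word $B'\in\{0,1,*\}^n$, within distance $3L$ of some $C_j$, with $|E[u\mid B']|\ge2^{-2L}|b|$.

Define $D$ on $V(C_j)$ by copying $B'$ wherever $B'$ fixes the variable, and choosing the other values to maximize $E[u^2\mid B'\cup D]$. Then $D$ differs from $C_j$ only where $B'$ does, and $B'\cup D$ fixes at most $3L$ more variables than $D$. By (3.1) and (3.2),
$$E[u^2\mid D]\ge2^{-3L}E[u^2\mid B']\ge2^{-7L}b^2\ge(24K)^{-4L}\|u\|_\infty^2 .$$

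*Computation.* Let $\mathcal D_j$ consist of the restrictions with variable set $V(C_j)$ that are within distance $3L$ of $C_j$. It has at most $(K+1)^{3L}$ members. So for some $j$, the average of $E[u^2\mid D]$ over $\mathcal D_j$ is at least $\tau\|u\|_\infty^2$.

These averages can be computed in polynomial time, even with some letters of $D$ prescribed. Indeed, $u^2$ has quadratically many terms. For a term $\chi_A$, the value $E[\chi_A\mid D]$ is $2^{-|V(A)\setminus V(C_j)|}$ if $D$ is compatible with $A$, and $0$ otherwise. The number of compatible $D$ is a sum of binomial coefficients. Take the $j$ with the largest average, and choose the letters of $D$ one at a time without decreasing the average. □

We now fix the parameters. Assume $\varepsilon\le1$, and let $C_1,\dots,C_m$ be given. Put
$$L=\max\{L_0,\lceil\log m\rceil\},\quad \Lambda=\lceil L^{\varepsilon/4}\rceil,\quad \mu=\Lambda L,\quad r=\Lambda^2L,\quad p=\frac1{100r},$$
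where $L_0$ is a sufficiently large integer depending only on $\varepsilon$. Let $q$ be the largest number of the form $2^{-i}$ not exceeding $p/\Lambda$, and put $K=\mu/q$. Let $\ell$ be the least even integer with $\Lambda^\ell\ge2^{4L}$. Then
$$K\le200\Lambda^4L^2=O(L^{2+\varepsilon}),\qquad 3\ell\le L,\qquad K^{\ell}=2^{O(L/\varepsilon)} .$$
In particular, $K^\ell$ is polynomial in $m$.

For $1\le i,j\le m$, let $S_{ij}$ consist of the first $r$ elements of $V(C_j)\setminus V(C_i)$, or of all of them if there are fewer. Call a restriction $\sigma$ *good* if:

- **(a)** it is incompatible with every $C_j$ of width greater than $K$;
- **(b)** it fixes at most $4\mu$ variables of every $C_j$ of width at most $K$;
- **(c)** it fixes fewer than $\ell$ variables of every $S_{ij}$.

**Lemma 3.2.** *In polynomial time one can list a multiset $\mathcal H$ of restrictions, at least half of them good, such that*
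$$\Pr_{\sigma\in\mathcal H}[T\subseteq\sigma]\le2q^{|T|}\quad\text{for every restriction $T$ with }|T|\le2\ell. \tag{3.3}$$

**Proof.** We use small-bias spaces [1,13]. For any $N$ and $\eta>0$, one can list in time polynomial in $N/\eta$ a multiset of $N$-bit strings on which every nonconstant $\pm1$-valued parity has mean at most $\eta$ in absolute value. The Fourier coefficients of a subcube indicator have absolute sum $1$. So every subcube receives its uniform probability up to an error $\eta$.

Take $\eta=q^{2\ell}$, and allot $\log(1/q)$ bits to each variable. Set the variable to $0$ if its bits are all zero, to $1$ if they are all one, and to $*$ otherwise. The resulting multiset $\mathcal H$ has polynomial size. For every restriction $T$,
$$\big|\Pr[T\subseteq\sigma]-q^{|T|}\big|\le q^{2\ell}, \tag{3.4}$$
which gives (3.3).

Let $A$ have width at most $K$, and put $Z=|A\cap\sigma|$. Suppose first that the bits are independent, and expand $E(Z-q|A|)^\ell$ into products of centered indicators. A nonzero contribution involves $s\le\ell/2$ distinct indicators and has absolute value at most $q^s$. Therefore
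$$E(Z-q|A|)^\ell\le\sum_{s=1}^{\ell/2}\binom Ks s^\ell q^s\le\sum_{s=1}^{\ell/2}(e\mu)^s(\ell/2)^{\ell-s}\le(e\mu\ell)^{\ell/2}\le\mu^\ell\Lambda^{-\ell/2}.$$
The function $(Z-q|A|)^\ell$ is a linear combination of indicators of events $T\subseteq\sigma$, with coefficients of absolute sum at most $(2K)^\ell$. By (3.4), passing to $\mathcal H$ changes its mean by at most $(2K)^\ell q^{2\ell}=\mu^\ell(2q)^\ell$. Markov's inequality gives
$$\Pr_{\sigma\in\mathcal H}\big[\,\big|Z-q|A|\big|\ge\mu\,\big]\le\Lambda^{-\ell/2}+(2q)^\ell\le2^{1-2L}.$$

For (a), apply this with $A$ giving $K$ variables of $C_j$ the values opposite to those in $C_j$. For (b), apply it to $C_j$ and to its opposite. Thus (a) or (b) fails with probability at most $2^{2-L}$. By (3.3), (c) fails with probability at most $2m^2(2rq)^\ell\le2^{1-2L}$. The sum of these bounds is less than $1/2$. □

**Proof of Theorem 2.2.** Replace $u$ by $2u-1$. This adds one term and preserves the set where $u>0$. So we may assume that $u=\sum_{j=1}^mw_j\chi_{C_j}$ satisfies $|u|\ge1$ everywhere. Construct $\mathcal H$ by Lemma 3.2.

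*Step 1: a popular term.* Let $\sigma\in\mathcal H$ be good. The terms of $R_\sigma u$ come from the $C_j$ compatible with $\sigma$, and these have width at most $K$ by (a). Apply Lemma 3.1 to $R_\sigma u$, obtaining an index $j=j(\sigma)$, and add $C_j\cap\sigma$ to the restriction it returns. This gives a restriction $D_\sigma$ with variable set $V(C_j)$. Both $C_j$ and $D_\sigma$ are compatible with $\sigma$, they differ in at most $3L$ positions, and
$$Q_\sigma:=E[(R_\sigma u)^2\mid D_\sigma]\ge\tau\|R_\sigma u\|_\infty^2. \tag{3.5}$$

Let $j_0$ be the most frequent value of $j(\sigma)$, and let $\mathcal G$ be the multiset of good restrictions with this value. Then $|\mathcal G|\ge2^{-L-1}|\mathcal H|$. Write $C=C_{j_0}$ and $S_j=S_{j_0j}$.

*Step 2: a small common core.* Call a nonempty restriction $A$ *local* if $|A|=1$ or $V(A)\subseteq S_j$ for some $j$. Start with $T=\emptyset$. Suppose that a local $A$ with $V(A)\cap V(T)=\emptyset$ is contained in more than a fraction $p^{|A|}$ of the members of $\mathcal G$. Add $A$ to $T$, and keep in $\mathcal G$ only the members containing $A$. Repeat for as long as possible. By (c), every such $A$ has width less than $\ell$, so there are only polynomially many candidates.

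Throughout, all members of $\mathcal G$ contain $T$, and $|\mathcal G|\ge2^{-L-1}p^{|T|}|\mathcal H|$. We claim that $|T|<\ell$ always. Otherwise, at the first violation we have $\ell\le|T|<2\ell$, and (3.3) yields the contradiction
$$2^{4L}\le\Lambda^\ell\le(p/q)^{|T|}\le2^{L+2}.$$
When the process stops,
$$\Pr_{\sigma\in\mathcal G}[A\subseteq\sigma]\le p^{|A|}\quad\text{for all local $A$ with }V(A)\cap V(T)=\emptyset. \tag{3.6}$$

Choose $\sigma_0\in\mathcal G$ maximizing $Q_\sigma$. Put $Q=Q_{\sigma_0}\ge1$ and $D=D_{\sigma_0}$. Since $T\subseteq\sigma_0$, the restrictions $D$ and $T$ are compatible. By (3.5),
$$\|R_\sigma u\|_\infty\le\sqrt{Q/\tau}\quad\text{for every }\sigma\in\mathcal G. \tag{3.7}$$

*Step 3: restrictions that rarely meet each $S_j$.* Let $\mathcal G'$ consist of the members of $\mathcal G$ compatible with $D$. Every member of $\mathcal G$ is compatible with $C$, so it can conflict with $D$ only at the at most $3L$ positions where $D$ differs from $C$. These positions lie outside $V(\sigma_0)$, hence outside $V(T)$. By (3.6),
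$$|\mathcal G'|\ge(1-3Lp)|\mathcal G|\ge0.97|\mathcal G|.$$

Put $S_j'=S_j\setminus V(T)$ and $z_j(\sigma)=|V(\sigma)\cap S'_j|$. Again by (3.6),
$$E_{\sigma\in\mathcal G}\,4^{z_j(\sigma)}=\sum_{A:\,V(A)\subseteq S'_j}3^{|A|}\Pr_{\sigma\in\mathcal G}[A\subseteq\sigma]\le(1+6p)^r\le e^{0.06}.$$
The mean over $\mathcal G'$ is therefore less than $2$.

Choose $\sigma_1,\dots,\sigma_L\in\mathcal G'$ successively, with $\sigma_i$ minimizing $\sum_j4^{z_j(\sigma_1)+\dots+z_j(\sigma_i)}$. This sum starts at $m$ and grows by a factor less than $2$ at each choice. It ends below $m2^L\le4^L$, so
$$z_j(\sigma_1)+\dots+z_j(\sigma_L)<L\quad\text{for every }j. \tag{3.8}$$

*Step 4: a bounded replacement for $u$.* Write $R_i=R_{\sigma_i}$, let $I$ be the identity operator, and define
$$v=R_{D\cup T}u,\qquad \Delta=(I-R_0)(I-R_1)\cdots(I-R_L),\qquad h=v-\Delta v .$$
The function $h$ is a signed sum of fewer than $2^{L+1}$ functions $R_{i_1}\cdots R_{i_s}v$, with $s\ge1$ and $i_1<\dots<i_s$. So it has at most $2^{L+1}m$ terms and can be written down in polynomial time. We establish three properties of $h$.

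First, $h$ is bounded. Each $\sigma_i$ is compatible with $D\cup T$, so $R_{i_s}v=R_{D\cup T}R_{i_s}u$. By (3.7),
$$\|h\|_\infty\le M:=2^{L+1}\big\lceil\sqrt{Q/\tau}\,\big\rceil. \tag{3.9}$$
The same identity and (a) show that every term of $h$ comes from a $C_j$ of width at most $K$.

Second, $|h|$ has a substantial mean. Since $R_0\Delta=0$ and $T\subseteq\sigma_0$, we have $R_0h=R_0v=R_DR_0u$. Thus $E(R_0h)^2=Q$. Expand
$$h=\sum_{U\subseteq V(\sigma_0)}(-1)^{\sum_{i\in U}x_i}\,h_U,$$
where the $h_U$ depend only on variables outside $V(\sigma_0)$. If $h_U\neq0$, then $U\subseteq V(\sigma_0)\cap V(C_j)$ for some $C_j$ of width at most $K$. By (b), there are at most $2^{L+4\mu}$ such sets $U$. The Cauchy–Schwarz inequality and orthogonality give
$$Q\le2^{L+4\mu}\sum_UEh_U^2=2^{L+4\mu}Eh^2.$$
Since $M^2\le2^{2L+4}Q/\tau$, it follows that
$$E|h|\ge\frac{Eh^2}{M}\ge\alpha M,\qquad \alpha:=2^{-3L-4\mu-4}\,\tau. \tag{3.10}$$
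Here $\log(1/\tau)=O(L\log L)=o(\mu)$, so $\alpha\ge2^{-5\mu}$ when $L_0$ is large.

Third, $h$ agrees with $v$ outside a very small set. We have $v-h=\sum_jw_j\Delta f_j$, where $f_j=R_{D\cup T}\chi_{C_j}$. Recall that $V(D)=V(C)$. There are two cases.

- If $|S_j|<r$, then $f_j$ depends only on the variables of $S'_j$. By (3.8), some $\sigma_i$ fixes none of them. The factors of $\Delta$ to the right of $I-R_i$ produce a function that still depends only on $S'_j$, and $I-R_i$ annihilates it. So $\Delta f_j=0$.
- If $|S_j|=r$, let $B_j$ be the part of $C_j$ on those variables of $S'_j$ that none of $\sigma_0,\dots,\sigma_L$ fixes. By $|T|<\ell$, (c) and (3.8), we have $|B_j|\ge r-2\ell-L\ge r/2$. Now $f_j=\chi_{B_j}f_j$, and multiplication by $\chi_{B_j}$ commutes with every $R_i$. So $\Delta f_j$ vanishes wherever $\chi_{B_j}$ does.

Let $Y=\sum_{j:\,|S_j|=r}\chi_{B_j}$. Since $r=\Lambda\mu$, for large $L_0$ we obtain
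$$h(x)=v(x)\ \text{ whenever }Y(x)=0,\qquad EY\le2^{L-r/2}\le\alpha/6. \tag{3.11}$$

*Step 5: Johnson's algorithm.* Apply Johnson's algorithm to $h-MY$, which has polynomially many terms, and let $x$ be its output.

If $h(x)-MY(x)>0$, then $Y(x)=0$ by (3.9). Hence $u((D\cup T)\circ x)=v(x)=h(x)>0$, and we return $(D\cup T)\circ x$.

Otherwise $E(h-MY)\le0$, so $Eh\le\alpha M/6$. By (3.9) and (3.10),
$$\Pr[h<0]\ge\frac{E|h|-Eh}{2M}\ge\frac{5\alpha}{12}.$$
Then (3.11) gives $\Pr[v<0]\ge\alpha/4$. Since $|D\cup T|\le K+\ell$,
$$\Pr[u<0]\ge2^{-K-\ell}\,\alpha/4\ge2^{-K-\ell-5\mu-2}=2^{-O(L^{2+\varepsilon})},$$
and we report the second alternative.

All lists above have polynomial length, and all numbers computed are rationals of polynomial bit length. Hence the algorithm runs in polynomial time. □

**Proof of Theorem 2.3.** We use [14, Theorem 9.24]: a nonconstant real function $f$ of degree at most $s$ on the cube satisfies $\Pr[f>Ef]\ge e^{-2s}/4$.

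Put $s=\lceil\sqrt{n\ln m}\,\rceil$. Call a clause *long* if it is not yet satisfied and has more than $s$ unassigned variables. While long clauses exist, some literal on an unassigned variable occurs in more than a fraction $s/(2n)$ of them. Make that literal true. Since $m e^{-s^2/n}\le1$, no long clause remains after at most $2s$ steps.

On the remaining subcube $g$ has degree at most $s$, and Johnson's algorithm reaches its mean there. Apply the quoted inequality to $-g$ on this subcube; if $g$ is constant there, the output dominates the whole subcube. In either case the output dominates at least $2^{n-2s}e^{-2s}/4\ge2^{n-5s-2}$ assignments.

This suffices if $5s+2\le\varepsilon n$. Otherwise $n\le\max\{14/\varepsilon,\,100\varepsilon^{-2}\ln m\}$, and exhaustive search finds an optimum in polynomial time. □

**Proof of Theorem 2.4.** Let $\mathcal B$ be the set of assignments with at most $2k$ ones. List it in increasing lexicographic order as $y_0,y_1,\dots$, with $x_1$ most significant, so that $y_0$ is the zero assignment. For each $t$, take the clause violated only by $y_t$, with weight $2^t$. There are $|\mathcal B|$ clauses, and the weights have at most $|\mathcal B|$ bits.

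Consider a restriction with at most $k$ ones, and let $x_i$ be its first free variable. The last member of $\mathcal B$ in its subcube has $x_i=1$. The weight of that member exceeds the total weight of all other members in the subcube. So Johnson's algorithm sets $x_i=0$.

Every restart therefore ends at an assignment with at most $k$ ones. The ball of radius $k$ around it lies in $\mathcal B$ and contains $y_0$, which is the unique best member of $\mathcal B$. The local search moves to $y_0$ and stops. Every assignment outside $\mathcal B$ satisfies all the clauses, so $y_0$ dominates exactly $|\mathcal B|$ assignments. □

## 4. Conclusion

The poor dominance of Johnson's algorithm on weighted MAXSAT can be largely removed in deterministic polynomial time. Bounded restarts and local search do not achieve this. It is enough to fix polylogarithmically many variables and apply the same rule to a bounded replacement of the objective. The signs of the coefficients play no role, so the guarantee of Theorem 2.1 also holds for maximizing any $m$-term function.

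We have not proved that weighted MAXSAT is DOM-easy, which would follow from replacing $\log^{2+\varepsilon}m$ by $\log m$. Our restrictions must usually miss sets of about $\log m$ variables, and so they can be relied on to remove only terms of width above about $\log^2m$. A further question is whether a ratio above $1/2$ is attainable in deterministic polynomial time. This contains the CNF search problem studied in [15], for formulas satisfied by at least half of all assignments.
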